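\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\HH}{\mathrm H}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}

\title{Optimal Allocation of Pauli Measurements\\ for Testing the Rank of a Quantum State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank quantum state tomography (QST) assumes that the state has low rank, and an experiment may need to check this before paying for a reconstruction. Suppose that $K$ Pauli observables are measured $M$ times each on a state of dimension $D$. Reconstruction takes about $D^2$ copies, and existing guarantees favor many settings with one shot each. In this paper, we show that the preference is reversed for checking the rank, and we determine the trade-off up to constant factors. For every fixed $r$, rank at most $r$ can be tested nonadaptively if and only if $K\gtrsim D$ and $K^rM^{r+1}\gtrsim D^{2r}$. The best allocation therefore uses as few settings as possible and consumes $KM=\Theta(D^{2-1/(r+1)})$ copies. Adaptive choices do not improve this optimum. The upper bound comes from measuring a random subgroup of the Pauli group. Some such structure is necessary: for $r\ge2$, independently sampled settings require $\Omega(D^2/\log D)$ copies for every $M$. The same trade-off governs the estimation of $\tr\rho^{r+1}$ and of the spectrum of a state of rank $r+1$.
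\end{abstract}

\section{Introduction}

An $n$-qubit state is described by a density matrix $\rho$ of size $D\times D$, where $D=2^n$. Quantum state tomography (QST) estimates this matrix from measurements on identical copies. Well-controlled devices tend to produce states with only a few significant eigenvalues, and compressed sensing takes advantage of this: a state of rank $r$ is determined by the expectation values of $rD\operatorname{polylog}D$ random Pauli observables \cite{GLFBE,Liu}. A measurement of such an observable returns a single bit. For fixed rank and accuracy, reconstruction from these bits takes $D^2$ copies, up to logarithmic factors \cite{FGLE,LN}.

A budget of $N=KM$ copies can be divided in many ways between the number $K$ of settings and the number $M$ of shots per setting. Qin, Jameson, Gong, Wakin and Zhu \cite{Qin} analyzed this choice for low-rank QST. Their error bound depends mainly on $N$, and it improves as $K$ grows with $N$ fixed. They conclude in favor of $M=1$; see also the review \cite{QWZ}.

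That analysis takes the rank as given. Yet the rank is a property of the device, and it is often of interest in itself. One would like to check it with far fewer copies than a reconstruction would use. This leads to the following question.

\begin{tcolorbox}[colback=white,boxrule=.3pt]
\centering {\bf Question}: Which pairs $(K,M)$ suffice to check that a state has rank at most $r$?\\ Does it ever help to repeat a measurement?
\end{tcolorbox}

\paragraph{Main results}
We want to distinguish states of rank at most $r$ from states whose eigenvalues beyond the $r$ largest sum to at least $\epsilon$. As in the theory of \cite{Qin}, the data are the $\pm1$ outcomes of Pauli observables. We allow the settings to be chosen in any way.

\begin{theorem}[informal version of Theorems~\ref{thm:test}, \ref{thm:lower} and \ref{thm:iid}]
Fix $r\ge1$ and $0<\epsilon\le(r+1)^{-3}$. Up to constant factors, a nonadaptive rank test with $K\le D^2$ distinct settings and $M$ shots per setting exists if and only if
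\begin{equation}\label{eq:law}
K\gtrsim D\qquad\text{and}\qquad K^{r}M^{r+1}\gtrsim D^{2r}.
\end{equation}
The smallest possible value of $KM$, with or without adaptivity, is $\Theta(D^{2-1/(r+1)})$. It is attained at $K\asymp D$ and $M\asymp D^{r/(r+1)}$. If $r\ge2$ and the settings are drawn independently and uniformly, then every test needs $KM\gtrsim D^2/\log D$.
\end{theorem}

The second condition in \eqref{eq:law} reads $N\gtrsim D^2/M^{1/r}$. With one shot per setting, checking the rank costs essentially as much as reconstructing the state. Repetition lowers the cost polynomially, to $D^{3/2}$ for $r=1$, to $D^{5/3}$ for $r=2$, and to $D^{7/4}$ for $r=3$.

The upper bound rests on the fact that a random subgroup of $O(D)$ Pauli observables retains the spectral moments of every state. The lower bound compares two random states whose first $r$ moments agree. Both may be easy to distinguish from pure noise, so we compare them directly along a path. The derivative along this path is controlled by holomorphic functions of a matrix martingale, which also lets us treat adaptive protocols.

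\paragraph{Related works}
Earlier ways of validating a low-rank model first reconstruct the state. The estimate can then be certified by direct fidelity estimation \cite{FL,FGLE}, equipped with a confidence set \cite{CEGN}, or compared with fits of other ranks \cite{GKD}. Tests for equality with a known state have been studied for Pauli observables \cite{Yu} and for Pauli bases \cite{ADLY}.

The closest result is due to Grewal, Gupta, He, Sen and Singhal \cite{GGHSS}. They estimate the Frobenius distance to a known state from $\widetilde O(D)$ Pauli observable measurements, giving very different numbers of shots to different settings. With reference state $I/D$, this estimates the purity. Thus for $r=1$ an unequal allocation beats the best equal one. Purity does not determine whether the rank is at most $r$ when $r\ge2$. For such $r$, we know of no earlier test from $o(D^2)$ Pauli observable measurements under any allocation.

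Richer measurements make the problem cheaper. Joint measurements test the rank with a number of copies independent of $D$ \cite{OW}, and general single-copy measurements estimate moments and spectra at less than the cost of tomography \cite{PTTW}.

Several of our tools have precedents. Moments are estimated through products of independent unbiased estimates in \cite{KV,PTTW}. Lower bounds from moment matching, including constructions based on Chebyshev polynomials, appear in \cite{WY,KV}. Random Pauli subgroups are used for hashing in noise estimation \cite{HYF}. The fact that stabilizer states hide from few Pauli observables is standard \cite{Gross}, and it gives the necessity of $K\gtrsim D$. The sequence of exponents in \eqref{eq:law} is reminiscent of the transitions of Wishart matrices in \cite{CW}.

\subsection{Notation}
We write $A^\HH$ for the Hermitian transpose, and $\|A\|$, $\|A\|_F$ and $\|A\|_q$ for the spectral, Frobenius and Schatten norms. Total variation distance is denoted by $\TV$. Throughout, $k=r+1$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend at most on $r$ and the accuracy. We take $n$ sufficiently large in terms of these parameters, and $o(1)$ refers to $n\to\infty$.

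\section{Preliminary}

\paragraph{Pauli observables}
Let $\calP$ be the set of the $D^2$ tensor products of $I,\sigma_x,\sigma_y,\sigma_z$. Every $D\times D$ matrix $A$ satisfies
\begin{equation}\label{eq:pauli}
A=\frac1D\sum_{P\in\calP}\tr(PA)P,\qquad
\sum_{P\in\calP}|\tr(PA)|^2=D\|A\|_F^2,\qquad
\frac1{D^2}\sum_{P\in\calP}PAP=\frac{\tr A}{D}I.
\end{equation}
Up to phases, $\calP$ is the vector space $\mathbb F_2^{2n}$, and commutation is given by a nondegenerate bilinear form. Hence exactly $D^2/2^J$ elements commute with $J$ given linearly independent ones.

\paragraph{Measurement protocols}
A shot in the setting $P$ consumes one copy of $\rho$ and returns a $\pm1$ variable with mean $\tr(P\rho)$. Only this bit is recorded. A protocol may be randomized. It is \emph{nonadaptive} if it selects all its shots before seeing any outcome.

\paragraph{Rank testing}
A state is \emph{$\epsilon$-far from rank $r$} if its eigenvalues other than the $r$ largest sum to at least $\epsilon$. An \emph{$(r,\epsilon)$-test} accepts each state of rank at most $r$, and rejects each $\epsilon$-far state, with probability at least $2/3$.

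Let $e_k(\rho)$ be the $k$-th elementary symmetric polynomial of the eigenvalues. By Newton's identities, it is a fixed polynomial in $\tr\rho^2,\dots,\tr\rho^k$. Moreover,
\begin{equation}\label{eq:ek}
e_k(\rho)=0\ \text{ if }\operatorname{rank}\rho\le r,\qquad
e_k(\rho)\ge\epsilon^r/k!\ \text{ if $\rho$ is $\epsilon$-far from rank $r$}.
\end{equation}
Indeed, $k!\,e_k(\rho)$ is the probability that $k$ indices drawn independently according to the eigenvalues are distinct. For an $\epsilon$-far state, each draw after the first is new with probability at least $\epsilon$.

\section{Testing Guarantee for Pauli Observable Measurements}

\subsection{Measurement setting and the subgroup approach}

The Pauli expansion of $\tr\rho^j$ involves the $j$-tuples of observables whose product is proportional to $I$. A subgroup contains as many such tuples as any set of its size can, which motivates the following design.

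\begin{definition}[Measurement setting]\label{def:design}
Let $2D\le K\le D^2$ and $M\ge k$. Let $G=2^J$ be the smallest power of two with $D^2/G\le K$, so that $G<2D^2/K\le D$. Draw $S_1,\dots,S_J$ uniformly from $\calP$, conditioned on linear independence. Let $\calH$ be the set of the $D^2/G$ observables that commute with all of them.

Measure each $P\in\calH$ in $k$ batches of $M'=\lfloor M/k\rfloor$ shots, and let $\wh y_P^{(i)}$ be the mean of batch $i$. Define
\begin{equation}\label{eq:est}
T=\frac GD\sum_{P\in\calH}\tr(P\rho)P,\qquad
\wh T^{(i)}=\frac GD\sum_{P\in\calH}\wh y_P^{(i)}P,\qquad
\wh p_j=\frac1G\operatorname{Re}\tr\big(\wh T^{(1)}\cdots\wh T^{(j)}\big).
\end{equation}
\end{definition}

The matrix $T$ is the sum of the $G$ conjugates of $\rho$ under the group generated by $S_1,\dots,S_J$. When $G\ll D$, there is room for these conjugates to be nearly orthogonal. The spectrum of $T$ should then resemble $G$ copies of the spectrum of $\rho$. The next lemma confirms this at the level of moments, with no assumption on the state.

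\begin{lemma}\label{lem:moments}
For each integer $j\ge1$ there is a constant $C_j$ such that, for every state $\rho$,
\[
\frac{\tr T^j}{G}\ge\tr\rho^j\qquad\text{and}\qquad
\E\Big[\frac{\tr T^j}{G}-\tr\rho^j\Big]\le C_j\frac GD.
\]
\end{lemma}
The proof is in Appendix~\ref{app:moments}.

\subsection{Statistical error analysis}

Appendix~\ref{app:est} adds the effect of shot noise and obtains the following bound.

\begin{theorem}\label{thm:est}
In the setting of Definition~\ref{def:design}, for every state $\rho$ and $2\le j\le k$,
\begin{equation}\label{eq:err}
\E\big|\wh p_j-\tr\rho^j\big|\lesssim\frac DK+\sqrt{\frac D{KM}}+\sqrt{\frac{D^{2j-2}}{K^{j-1}M^j}}.
\end{equation}
\end{theorem}

Let $\wh e_k$ be obtained by substituting $\wh p_2,\dots,\wh p_k$ into Newton's formula for $e_k$. The test accepts when $\wh e_k<\epsilon^r/(2\,k!)$.

\begin{theorem}\label{thm:test}
For every $r\ge1$ and $\epsilon>0$ there is a constant $C$ such that this procedure is an $(r,\epsilon)$-test whenever $CD\le K\le D^2$ and $K^rM^{r+1}\ge CD^{2r}$.
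\end{theorem}
\begin{proof}
The assumptions give $M^k\ge C(D^2/K)^r\ge C$, so $M\ge k$ for large $C$. Since $j-1\le jr/k$ for $j\le k$,
\[
\frac{(D^2/K)^{j-1}}{M^j}\le\Big(\frac{(D^2/K)^r}{M^k}\Big)^{j/k}\le C^{-j/k}.
\]
Thus \eqref{eq:err} tends to zero as $C\to\infty$. By Markov's inequality and uniform continuity of Newton's formula on bounded sets, a large $C$ ensures $|\wh e_k-e_k(\rho)|<\epsilon^r/(2\,k!)$ with probability at least $2/3$. Now apply \eqref{eq:ek}.
\end{proof}

\paragraph{Why repetition helps}
With $N=KM$, the square of the last term in \eqref{eq:err} is $(D^2/N)^{j-1}/M$. It decreases with $M$ at a fixed budget. Once $j-1$ shots have been chosen, exactly one observable completes their product to a multiple of $I$. The subgroup structure guarantees that this observable is measured, and repetition supplies $M$ shots of it.

\section{Matching Lower Bounds}

We now show that no other choice of settings or statistic does better. The shots need not be spread equally among the settings.

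\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $0<\epsilon\le k^{-3}$. Suppose that an $(r,\epsilon)$-test uses at most $K$ distinct settings, at most $M$ shots in any one setting, and at most $N$ shots in total. Then:
\begin{enumerate}
\item[(i)] $K\ge D/3$;
\item[(ii)] $N\ge cD^2M^{-1/r}$ if the test is nonadaptive;
\item[(iii)] $N\ge cD^2\min\{M^{-1/r},1/n\}$ in general.
\end{enumerate}
\end{theorem}

Taking $N=KM$ in (i) and (ii) gives \eqref{eq:law}. Part (iii) extends it to adaptive tests whenever $M\ge n^r$. The proof is in Appendix~\ref{app:lower}.

\paragraph{Hard instances}
For $\tau\in[0,1]$ and independent standard complex Gaussian vectors $g_0,\dots,g_r\in\mathbb C^D$, put
\begin{equation}\label{eq:prior}
\lambda_i(\tau)=\frac1k\Big(1-\cos\frac{(2i+\tau)\pi}{k}\Big),\qquad
W=\frac1D\sum_{i=0}^r\lambda_i(\tau)g_ig_i^\HH,\qquad
\rho_\tau=\frac W{\tr W}.
\end{equation}
The sum of a trigonometric polynomial of degree less than $k$ over $k$ equally spaced angles is invariant under rotation. Hence $\sum_i\lambda_i=1$ and, with a dot denoting $d/d\tau$,
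\begin{equation}\label{eq:match}
\sum_i\dot\lambda_i\lambda_i^{j-1}=0\quad(1\le j\le r),\qquad\text{while}\qquad\sum_i|\dot\lambda_i|\le\frac\pi k\le2.
\end{equation}
The $k$ largest eigenvalues of $\rho_\tau$ converge in probability to the numbers $\lambda_i(\tau)$. Since $\lambda_0(0)=0$, the state $\rho_0$ has rank $r$. Since $\min_i\lambda_i(1)\ge2/k^3$, the state $\rho_1$ is $\epsilon$-far from rank $r$ with probability $1-o(1)$. Parts (ii) and (iii) hold for any protocol that distinguishes these two ensembles with advantage $1/3-o(1)$.

\begin{corollary}[Optimal allocation]\label{cor:opt}
For $0<\epsilon\le k^{-3}$, the minimum of $KM$ over all $(r,\epsilon)$-tests, adaptive or not, is $\Theta(D^{2-1/(r+1)})$. Whatever its allocation, a test needs $N\gtrsim D^{2-2/(r+1)}$ shots in total.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $N=KM$. Either $KM\gtrsim D^2/n$, or $(KM)^{r+1}=K\cdot K^rM^{r+1}\gtrsim D^{2r+1}$. Theorem~\ref{thm:test} attains this bound with $K\asymp D$ and $M\asymp D^{r/(r+1)}$. For the last claim, take $M=N$ in (iii).
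\end{proof}

\begin{corollary}[Moments and spectra]
For a sufficiently small fixed additive error, the conditions \eqref{eq:law} are necessary and sufficient, up to constants, for nonadaptive estimation of (a) $\tr\rho^{k}$ for an arbitrary state, and (b) all eigenvalues of a state of rank at most $k$.
\end{corollary}
\begin{proof}
Sufficiency for (a) is shown in the proof of Theorem~\ref{thm:test}. For (b), output the sorted probability vector in $\mathbb R^k$ whose power sums best fit $\wh p_2,\dots,\wh p_k$. The map to power sums is continuous and injective on a compact set, so its inverse is uniformly continuous.

The vectors $\lambda(0)$ and $\lambda(1)$ differ as multisets and share their first $r$ power sums, so their $k$-th power sums differ. Either task therefore distinguishes $\rho_0$ from $\rho_1$, which gives the second condition. The first follows from Step 1 of Appendix~\ref{app:lower}, applied to random stabilizer states of ranks one and two.
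\end{proof}

\paragraph{Independently sampled settings}
In \cite{Qin}, the settings $A_1,\dots,A_K$ are drawn independently and uniformly from $\calP$. For $r=1$ this design also attains \eqref{eq:law}. Indeed, by \eqref{eq:pauli}, the statistic $\frac DK\sum_l\wh y_l^{(1)}\wh y_l^{(2)}$ formed from two batches per setting has mean $\tr\rho^2$ and variance $O(D/K+D^2/(KM^2))$. For higher ranks, the polynomial saving disappears.

\begin{theorem}\label{thm:iid}
Let $r\ge2$ and $0<\epsilon\le k^{-3}$. An $(r,\epsilon)$-test that measures $K$ independent uniform Pauli observables $M$ times each must have $KM>D^2/(256n)$.
\end{theorem}
The proof is in Appendix~\ref{app:iid}.

\section{Conclusion}

We have determined, up to constants, the numbers of Pauli settings and shots needed to test a fixed rank. The best allocation measures $O(D)$ observables that form a subgroup and repeats each of them many times. It checks the low-rank assumption with polynomially fewer copies than reconstruction requires.

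Two questions remain open. We have not optimized the dependence on $r$ and $\epsilon$. Also, if the numbers of shots may vary between settings without any cap, our results only place the copy complexity between $D^{2-2/(r+1)}$ and $D^{2-1/(r+1)}$. For $r=1$, the lower end is correct up to logarithms by \cite{GGHSS}.

\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}
First let $S_1,\dots,S_J$ be independent and uniform, without conditioning. Define
\[
T_0=\rho,\qquad T_{l+1}=T_l+S_{l+1}T_lS_{l+1},\qquad m_j(l)=2^{-l}\tr T_l^j.
\]
The matrix $P+SPS$ equals $2P$ if $P$ and $S$ commute, and $0$ otherwise. Hence $T_J=T$. Also $T_l\succeq0$ and $m_1(l)=1$.

For $j\ge2$, apply Lemma~\ref{lem:trace} of Appendix~\ref{app:aux} to $A=T_l$ and $B=S_{l+1}T_lS_{l+1}$. Its lower bound gives $m_j(l+1)\ge m_j(l)$, which proves the first claim. By \eqref{eq:pauli}, both $\tr(A^{j-1}B)$ and $\tr(AB^{j-1})$ have conditional mean $2^l\tr(T_l^{j-1})/D$ given $T_l$. The upper bound therefore gives
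\[
\E m_j(l+1)\le\E m_j(l)+2^j\,\frac{2^l}{D}\,\E m_{j-1}(l).
\]
Summing over $l<J$ and using monotonicity in $l$,
\[
\E m_j(J)-\tr\rho^j\le2^j\frac GD\,\E m_{j-1}(J).
\]
Since $G\le D$, induction on $j$ bounds $\E m_{j-1}(J)$ by a constant depending only on $j$.

Finally, $S_1,\dots,S_J$ are linearly dependent with probability at most $G/D^2\le1/2$. Conditioning on linear independence at most doubles the mean of the nonnegative variable $m_j(J)-\tr\rho^j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{proof}
Condition on $\calH$ and write $\wh T^{(i)}=T+\frac GD\sum_{P\in\calH}\eta_P^{(i)}P$. The errors $\eta_P^{(i)}$ are independent and centered, with variance at most $1/M'$. Expand $G^{-1}\tr(\wh T^{(1)}\cdots\wh T^{(j)})$ into $2^j$ terms. The term with no error factor is $G^{-1}\tr T^j$. A term with $l\ge1$ error factors has second moment at most
\begin{equation}\label{eq:term}
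\frac1{G^2}\Big(\frac{G^2}{D^2M'}\Big)^l\sum_{P_1,\dots,P_l\in\calH}\big|\tr(P_1T^{a_1}\cdots P_lT^{a_l})\big|^2,
\end{equation}
where $a_1,\dots,a_l\ge0$ sum to $j-l$. By \eqref{eq:pauli} and H\"older's inequality, the sum over $P_1$ is at most
\[
D\,\|T^{a_1}P_2T^{a_2}\cdots P_lT^{a_l}\|_F^2\le D\tr T^{2(j-l)},
\]
with $T^0=I$. Put $\nu=G/M'$. Since $|\calH|=D^2/G$, the quantity \eqref{eq:term} is at most $\nu^l\tr T^{2(j-l)}/(GD)$.

For $l=j$ this equals $\nu^j/G$. For $l<j$, its mean over $\calH$ is $O(\nu^l/D)$ by Lemma~\ref{lem:moments}. Using $\nu^l\le\nu+\nu^j$ and $G\le D$, we obtain
\[
\E\Big(\wh p_j-\frac{\tr T^j}G\Big)^2\lesssim\frac\nu D+\frac{\nu^j}G\lesssim\frac D{KM}+\frac{D^{2j-2}}{K^{j-1}M^j}.
\]
Lemma~\ref{lem:moments} bounds the mean of the remaining error by $O(D/K)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: The number of settings}
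Let $\rho$ be a uniformly random stabilizer state of rank one, or of rank two. By Clifford symmetry, each $P\ne I$ has $\tr(P\rho)\ne0$ with probability at most $(D-1)/(D^2-1)=1/(D+1)$.

Run the protocol on $I/D$, independently of $\rho$. With probability at least $1-K/(D+1)$, every nonidentity setting it uses has $\tr(P\rho)=0$. Such a transcript has the same probability under $\rho$ as under $I/D$. The two transcript laws are thus within $K/(D+1)$ in total variation. A test must accept pure states and reject $I/D$, which proves (i).

\paragraph{Step 2: Reduction to Gaussian noise}
From now on we use the ensembles \eqref{eq:prior}. We fix the internal randomness of the protocol, since all bounds below can be averaged over it. We pad the protocol with identity settings so that it makes exactly $N$ shots. Let $P_t$ be the setting of shot $t$, and define
\[
B_t=\sqrt{\frac\pi2}\,\frac{P_t}D\ \ (P_t\ne I),\qquad B_t=0\ \ (P_t=I),\qquad s=\frac{\pi N}{2D^2}.
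\]
Then $B_t^2\preceq(s/N)I$. By \eqref{eq:pauli} and the cap on repetitions, every matrix $A$ satisfies
\begin{equation}\label{eq:cap}
\sum_{t=1}^N|\tr(B_tA)|^2\le\frac{\pi M}{2D}\|A\|_F^2.
\end{equation}

In the \emph{Gaussian experiment}, shot $t$ generates
\[
y_t=u_t+\xi_t,\qquad u_t=\sum_i\lambda_i(\tau)\,g_i^\HH B_tg_i,
\]
with independent standard normal variables $\xi_t$. The protocol is handed $\operatorname{sign}(y_t)$, or $+1$ if $P_t=I$.

\begin{lemma}\label{lem:gauss}
For each $\tau$, the transcript laws in the quantum and Gaussian experiments are within $C\sqrt{ns}+o(1)$ in total variation. For a nonadaptive protocol, they are within $C\sqrt s+o(1)$.
\end{lemma}
\begin{proof}
Let $\delta=\tr W-1$, and let $w_P=\tr(PW)$ for $P\ne I$. After diagonalizing $P$, each of these is a convex combination of averages of $D$ independent variables $\pm(|z|^2-1)$, with $z$ standard complex Gaussian. By Bernstein's inequality, their $L^q$ norms are $O(\sqrt{q/D})$ for $2\le q\le D$. Taking $q=6n$ shows that $\max_P|w_P|$ has $L^6$ norm $O(\sqrt{n/D})$. In particular, with probability $1-o(1)$, all these variables have modulus at most $1/4$.

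Fix vectors $g_i$ in that event. A quantum shot has mean $w_P/(1+\delta)$. The corresponding Gaussian shot has mean
\[
\E\operatorname{sign}\big(\sqrt{\pi/2}\,w_P+\xi_t\big)=w_P+O(|w_P|^3).
\]
Both means have modulus at most $1/3$, so the relative entropy between the two outcomes is $O(\delta^2w_P^2+w_P^6)$.

For a fixed $P$, this bound has expectation $O(D^{-2})$. Its maximum over $P$ has expectation $O(nD^{-2})$. The chain rule over the $N$ shots, followed by Pinsker's and Jensen's inequalities, proves both claims.
\end{proof}

\paragraph{Step 3: Interpolation}
Let $f_\tau$ be the density of $y=(y_1,\dots,y_N)$. Take further independent standard normal variables $\xi'_t$, and put
\[
X=\sum_t\xi_tB_t,\qquad X'=\sum_t\xi'_tB_t,\qquad Y=X+\ii X',\qquad b_j=\frac1D\E\|Y^j\|_F^2.
\]
For an adaptive protocol, the law of $Y$ may depend on $\tau$.

\begin{lemma}\label{lem:interp}
For every protocol,
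\begin{equation}\label{eq:interp}
\TV(f_0,f_1)\le\sup_{\tau}\Big\{\sum_{j=k}^{n-1}\big(\E|\tr Y^j|^2\big)^{1/2}+2D^{3/2}b_n^{1/2}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$. Fix $y$. This determines $B_1,\dots,B_N$, even for an adaptive protocol, and $f_\tau(y)=\E_g\varphi(y-u)$. Holding these matrices fixed, define matrix functions of $x\in\mathbb R^N$ by
\[
\Phi_j=\Big(-\sum_tB_t\frac{\partial}{\partial x_t}\Big)^j\varphi.
\]
The Hermite identity $(-\partial)^\alpha\varphi(x)=\varphi(x)\E_{\xi'}(x+\ii\xi')^\alpha$ gives
\begin{equation}\label{eq:hermite}
\Phi_j(x)=\varphi(x)\,\E_{\xi'}\Big(\sum_t(x_t+\ii\xi_t')B_t\Big)^j.
\end{equation}
Below, $\Phi_j$ is evaluated at $y-u$. Differentiation in $\tau$ yields
\[
\dot f_\tau(y)=\sum_i\dot\lambda_i\,\E_g[g_i^\HH\Phi_1g_i].
\]

Complex Gaussian integration by parts states that $\E[\overline{g_{i,a}}F]=\E[\partial F/\partial g_{i,a}]$, with the Wirtinger derivative. Apply it to $F=(\Phi_jg_i)_a$ and sum over $a$. Since $\partial u_t/\partial g_{i,a}=\lambda_i(g_i^\HH B_t)_a$, we get
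\[
\E_g[g_i^\HH\Phi_jg_i]=\E_g\tr\Phi_j+\lambda_i\E_g[g_i^\HH\Phi_{j+1}g_i].
\]
Iterating this identity gives
\[
\dot f_\tau(y)=\sum_{j=1}^{n-1}\Big(\sum_i\dot\lambda_i\lambda_i^{j-1}\Big)\E_g\tr\Phi_j+\sum_i\dot\lambda_i\lambda_i^{n-1}\E_g[g_i^\HH\Phi_ng_i].
\]
The terms with $j\le r$ vanish by \eqref{eq:match}.

Now substitute \eqref{eq:hermite}, take absolute values, and integrate over $y$. The factor $\varphi(y-u)$ is the conditional density of $y$ given the $g_i$, and $y-u=\xi$. Using $\sum_i|\dot\lambda_i|\le2$, we obtain
\[
\tfrac12\|\dot f_\tau\|_{L^1}\le\sum_{j=k}^{n-1}\E|\tr Y^j|+\max_i\E\big[\|g_i\|^2\|Y^n\|_F\big].
\]
Apply the Cauchy--Schwarz inequality with $\E\|g_i\|^4=D(D+1)$, and integrate over $\tau$.
\end{proof}

\paragraph{Step 4: Martingale estimates}

\begin{lemma}\label{lem:mart}
For every protocol, every $\tau$ and every $j\ge1$,
\[
\E|\tr Y^j|^2\le\pi j^2M\,b_{j-1}\qquad\text{and}\qquad b_j\le2(8s)^jj!.
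\]
\end{lemma}
\begin{proof}
Realize $\xi_t$ and $\xi'_t$ as the increments over $[t-1,t]$ of independent Brownian motions $\beta$ and $\beta'$. Include the $g_i$ in the filtration at time zero. Then $B_{\lceil v\rceil}$ is bounded and predictable. Define
\[
Y_v=\int_0^vB_{\lceil v'\rceil}\,(d\beta_{v'}+\ii\,d\beta'_{v'}),\qquad\text{so that }Y_N=Y.
\]
Since $(d\beta+\ii\,d\beta')^2=0$, It\^o's formula shows that every power $Y_v^j$ is a martingale, and It\^o's isometry gives
\[
\E|\tr Y^j|^2=2j^2\int_0^N\E\big|\tr(B_{\lceil v\rceil}Y_v^{j-1})\big|^2\,dv.
\]
The variable $\tr(B_{\lceil v\rceil}Y_v^{j-1})$ is the conditional expectation at time $v$ of $\tr(B_{\lceil v\rceil}Y^{j-1})$. Jensen's inequality and \eqref{eq:cap} therefore give
\[
\E|\tr Y^j|^2\le2j^2\,\E\sum_t|\tr(B_tY^{j-1})|^2\le\pi j^2Mb_{j-1}.
\]

For the second claim, the conditional mean of $e^{\theta\xi_tB_t}$ given the past is $e^{\theta^2B_t^2/2}\preceq e^{\theta^2s/(2N)}I$. Applying the Golden--Thompson inequality at each step gives $D^{-1}\E\tr e^{\theta X}\le e^{\theta^2s/2}$ for all real $\theta$. The mean spectral distribution of $X$ is thus sub-Gaussian, and
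\[
D^{-1}\E\tr X^{2j}\le2(2s)^jj!.
\]
The same holds for $X'$. Finally, $\|Y^j\|_F^2\le\|Y\|_{2j}^{2j}\le2^{2j-1}(\tr X^{2j}+\tr X'^{2j})$.
\end{proof}

\paragraph{Step 5: Completion of the proof}
Suppose first that $s\le1/(128n)$. By Lemma~\ref{lem:mart}, the $j$-th summand in \eqref{eq:interp} is at most
\[
j\sqrt{2\pi M(8s)^{j-1}(j-1)!}.
\]
For $2\le j<n$, consecutive bounds have ratio $\frac{j+1}j\sqrt{8sj}\le\frac38$. Also $b_n\le2\cdot16^{-n}=2D^{-4}$. Hence
\begin{equation}\label{eq:tv}
\TV(f_0,f_1)\le C\sqrt{Ms^r}+O(D^{-1/2}).
\end{equation}

If the inequality in (iii) fails for a sufficiently small $c$, then $ns$ and $Ms^r$ are as small as we wish. By \eqref{eq:tv} and Lemma~\ref{lem:gauss}, the quantum transcript laws under $\rho_0$ and $\rho_1$ are then within $1/4$. A test separates them by at least $1/3-o(1)$. This contradiction proves (iii).

Now let the protocol be nonadaptive, and suppose that the inequality in (ii) fails for a small $c$. Then $s$ and $Ms^r$ are as small as we wish. By Lemma~\ref{lem:gauss}, it suffices to extend \eqref{eq:tv} to the range
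\[
\frac1{128n}<s\le\frac1{576},\qquad Ms^r\le1.
\]
In this range $M\le(128n)^r$. The matrices $X$ and $X'$ are now Gaussian. Their parameters in Lemma~\ref{lem:bbvh} satisfy $\sigma^2\le s$ and, by \eqref{eq:cap}, $v^2\le\pi M/(2D)$. Thus $v$ is exponentially small in $n$, whereas $s>1/(128n)$.

Integrating the tail bound of that lemma gives, for $j\le n$ and large $n$,
\[
(\E\|X\|^{2j})^{1/(2j)}\le2\sqrt s+O\big(v^{1/2}s^{1/4}n^{3/4}+v\sqrt n\big)\le3\sqrt s.
\]
Consequently $b_j\le(36s)^j$ for $j\le n$. Since $36s\le1/16$, the same geometric summation gives \eqref{eq:tv}. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\begin{proof}
Suppose that $N=KM\le D^2/(256n)$, so that $s\le1/(128n)$. If $M>D$, then $K<D/3$, and Theorem~\ref{thm:lower}(i) applies. We may therefore assume $M\le D$.

Condition on the settings $A_1,\dots,A_K$. The protocol is nonadaptive, so the law of $Y$ does not depend on $\tau$. Lemmas~\ref{lem:gauss} and \ref{lem:interp} and the bound on $b_j$ do not use the cap on repetitions, so they hold even if some settings coincide. In particular, the last term of \eqref{eq:interp} is $O(D^{-1/2})$.

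Wick's formula for the variables $\xi_t+\ii\xi'_t$ has $j!$ pairings. Bounding each by Cauchy--Schwarz gives
\[
\E|\tr Y^j|^2\le2^jj!\sum_{t_1,\dots,t_j}|\tr(B_{t_1}\cdots B_{t_j})|^2\le j!\,\pi^jD^{2-2j}M^jR_j,
\]
where $R_j$ counts the tuples $(l_1,\dots,l_j)$ for which $A_{l_1}\cdots A_{l_j}$ is proportional to $I$.

If some index occurs an odd number of times, the tuple is counted with probability $D^{-2}$. Tuples in which every index occurs an even number of times exist only for even $j$, and there are at most $(jK)^{j/2}$ of them. Averaging over the settings, and using $M\le D$ and $j!\le j^j$, we find
\[
\E|\tr Y^j|^2\le j!\,(2s)^j+\mathbf 1_{\{j\text{ even}\}}\,D^2\Big(\frac{2\pi j^3s}{D}\Big)^{j/2}.
\]

Since $r\ge2$, only $3\le j<n$ occur in \eqref{eq:interp}. The square roots of the first terms sum to $O(s^{3/2})$. The second term is $O(s^2)$ for $j=4$, and at most $n^9/D$ for $6\le j<n$. By Jensen's inequality, the mean of $\TV(f_0,f_1)$ over the settings is $o(1)$. Lemma~\ref{lem:gauss} transfers this to the quantum experiment, so no test exists.
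\end{proof}

\section{Auxiliary Materials}\label{app:aux}

We use two classical trace inequalities \cite[Chapter IX]{Bhatia}. The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for Hermitian $A,B$. The Araki--Lieb--Thirring inequality states that $\tr(B^{1/2}AB^{1/2})^q\le\tr(A^qB^q)$ for $A,B\succeq0$ and $q\ge1$.

\begin{lemma}\label{lem:trace}
For $A,B\succeq0$ and an integer $j\ge2$,
\[
0\le\tr(A+B)^j-\tr A^j-\tr B^j\le2^j\big(\tr(A^{j-1}B)+\tr(AB^{j-1})\big).
\]
\end{lemma}
\begin{proof}
Let $F=[A^{1/2}\ \ B^{1/2}]$. Then $FF^\HH=A+B$, and $F^\HH F$ has diagonal blocks $A$ and $B$. Deleting the off-diagonal blocks does not increase a Schatten norm. This gives the lower bound.

For the upper bound, put $Q=\tr(A^{j-1}B)+\tr(AB^{j-1})$. It suffices to show that each word of length $j$ containing both letters has trace of modulus at most $Q$.

Up to a cyclic shift, such a word is $A^{a_1}B^{b_1}\cdots A^{a_m}B^{b_m}$ with positive integer exponents. Split each block in half. The trace becomes that of a product of $2m$ factors, each of the form $A^{a/2}B^{b/2}$ or its adjoint, with $a,b\ge1$ and $a+b\le j$. Give such a factor the exponent $q=2j/(a+b)\ge2$. The reciprocals of these exponents sum to one.

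By the Araki--Lieb--Thirring inequality,
\[
\|A^{a/2}B^{b/2}\|_q^q\le\tr(A^xB^{j-x}),\qquad x=\frac{aj}{a+b}\in[1,j-1].
\]
For $\alpha,\beta\ge0$ we have $\alpha^x\beta^{j-x}\le\alpha^{j-1}\beta+\alpha\beta^{j-1}$. The trace of a product of spectral projections of $A$ and $B$ is nonnegative, so $\tr(A^xB^{j-x})\le Q$. H\"older's inequality now bounds the trace of the word by $\prod Q^{1/q}=Q$.
\end{proof}

\begin{lemma}[{\cite[Section 2.1]{BBvH}}]\label{lem:bbvh}
Let $X$ be a centered Hermitian $D\times D$ matrix with jointly Gaussian entries. Put $\sigma^2=\|\E X^2\|$ and $v^2=\sup_{\|A\|_F\le1}\E|\tr(XA)|^2$. There is a universal constant $C$ such that, for all $t\ge0$,
\[
\mathbb P\Big(\|X\|>2\sigma+Cv^{1/2}\sigma^{1/2}(\log D)^{3/4}+Cvt\Big)\le e^{-t^2}.
\]
\end{lemma}

\end{document}
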